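\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propos}{Proposition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title[The stochastic shallow lake game]{The Stochastic Shallow Lake Game: One Feedback Equilibrium for Two Types of Communities, Arbitrarily Many for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stationary feedback Nash equilibria of the stochastic shallow lake game when the communities attach different weights to pollution. The recycling rate is bounded and continuous, and the noise is positive and below the threshold for finite payoffs. We show that an equilibrium exists, and that it is unique if the weights take at most two values. The number two is sharp. For every $N\ge3$ and every $k$, we construct a smooth, bounded, nondecreasing recycling rate and three weights for which the $N$-player game has at least $k$ equilibria at all small discount rates. Distinct equilibria are never Pareto ranked.\\
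\\
{\em AMS 2020 Mathematics Subject Classification}: 91A15, 49N70, 34C12, 91B76\\
\\
{\em Keywords}: Shallow lake, Stochastic differential game, Feedback Nash equilibrium, Total positivity
\end{abstract}

\maketitle

\section{Introduction}

A shallow lake is usually shared. Several communities discharge phosphorus into it, each collects the benefit of its own discharge, and all of them suffer from the resulting stock. M\"aler, Xepapadeas and de Zeeuw \cite{MXZ} formulated this conflict as a differential game. In this paper we determine when the stochastic version of the game has a single feedback equilibrium.

With $N$ communities, the amount of phosphorus follows
\begin{equation}\label{sde}
dx(t)=\Big(\sum_{j=1}^N u_j(x(t))-bx(t)+r(x(t))\Big)dt+\sigma x(t)\,dW(t),\qquad x(0)=x>0 .
\end{equation}
Here $u_j$ is the load of community $j$, $b$ is the loss rate and $r$ describes recycling from the sediment. The standard choice is $r(x)=x^2/(1+x^2)$. Community $i$ maximizes
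\begin{equation}\label{payoff}
J_i(x;u)=\EE\int_0^\infty e^{-\rho t}\big(\ln u_i(x(t))-c_ix^2(t)\big)\,dt .
\end{equation}
We call the weight $c_i>0$ its \emph{type}. For instance, a farming community has a smaller weight than one that lives on tourism.

For $N=1$ and the standard recycling rate, Kossioris, Loulakis and Souganidis \cite{KLS} characterized the welfare function as a constrained viscosity solution and found its behaviour at zero and at infinity. Koutsimpela and Loulakis \cite{KL} extended this theory to a class of bounded nondecreasing recycling rates. Uniqueness in both papers comes from a comparison principle for a scalar equation. The game leads to a system coupled through first derivatives, to which that principle does not apply.

Work on feedback equilibria of the lake game has concentrated on identical communities and $\sigma=0$. There one finds a continuum of equilibria \cite{KPXZM,DW}, as in the linear-quadratic games of \cite{TM}. Jaakkola and Wagener \cite{JW} describe all symmetric equilibria of a deterministic climate game. Cai, Xepapadeas and de Zeeuw \cite{CXZ} compute equilibria of the lake game, and leave open the problem of finding all of them and selecting the best.

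It is natural to ask whether noise removes this indeterminacy. General results for stationary stochastic differential games concern existence; see \cite{BF,HSW}. The uniqueness results that we know of, in related dynamic games, use a smallness or contraction condition \cite{BP,BJ}, or have a single long-run player \cite{Bo}.

We show that the answer depends on the number of types. With at most two types the equilibrium is unique. This needs no symmetry, no convexity of the dynamics and no lower bound on the discount rate, and the noise may be arbitrarily weak. With three types the number of equilibria admits no bound, even for three players and within the class of lakes of \cite{KL}. In contrast with the deterministic game, the communities can never agree on which of two equilibria is better.

The uniqueness proof rests on the following observation. For two types, the differences $w_1,w_2$ of the payoffs in two equilibria solve a linear system which is tridiagonal and cooperative in the variables $(w_1,w_1',w_2',w_2)$. By the theory of Schwarz \cite{Sch}, see also \cite{Sm,MS}, the number of sign changes of this vector cannot increase with $x$. The behaviour at zero allows one sign change, while the behaviour at infinity requires two.

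For three types this structure is lost. We treat the recycling rate as a control acting on the equilibrium equations. We steer them to a degenerate solution, and then split that solution into $k$ solutions. The resulting recycling rates are not S-shaped. For the standard rate and three or more types, we prove existence but do not decide uniqueness.

\section{The general setting and the main results}

Throughout the paper we assume that
\begin{equation}\label{ass}
b,\rho,\sigma>0,\quad \sigma^2<\rho+2b,\quad r:[0,\infty)\to[0,\infty)\text{ is bounded and continuous},\quad r(0)=0 .
\end{equation}
The restriction on $\sigma$ is needed for finite payoffs; see \cite{KLS}. We write
\[
f(x)=r(x)-bx,\qquad a(x)=\tfrac12\sigma^2x^2,\qquad A=(\rho+2b-\sigma^2)^{-1},\qquad U=\sum_j u_j .
\]

A \emph{strategy} is a Borel function $u_i:(0,\infty)\to(0,\infty)$ whose logarithm is locally bounded. No condition is imposed at zero or at infinity, and strategies that agree almost everywhere are identified. For each profile $u=(u_1,\dots,u_N)$, equation \eqref{sde} has a weak solution up to its exit time from $(0,\infty)$. This solution is unique in law and strong Markov \cite[Section 5.5]{KS}. It satisfies
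\begin{equation}\label{voc}
x(t)=xZ_t+M_t(U+r),\qquad Z_t=e^{\sigma W_t-(b+\sigma^2/2)t},\qquad M_t(g)=\int_0^t\frac{Z_t}{Z_s}\,g(x(s))\,ds,
\end{equation}
so it does not reach zero.

We set $J_i=-\infty$ if the solution explodes with positive probability or if $\EE\int_0^\infty e^{-\rho t}x^2(t)\,dt=\infty$. Otherwise, Lemma A.1(i) of \cite{KLS} gives
\begin{equation}\label{load}
\EE\int_0^\infty e^{-\rho t}U(x(t))\,dt=(\rho+b)\,\EE\int_0^\infty e^{-\rho t}M_t(U)\,dt\le(\rho+b)\,\EE\int_0^\infty e^{-\rho t}x(t)\,dt<\infty ,
\end{equation}
so \eqref{payoff} is well defined in $[-\infty,\infty)$.

An \emph{equilibrium} is a profile for which, at every $x>0$, all payoffs are finite and no community gains by changing its own strategy.

\begin{thm}\label{unique}
Assume \eqref{ass}. For all $N\ge1$ and $c_1,\dots,c_N>0$ the game has an equilibrium. If the weights $c_i$ take at most two values, it has exactly one.
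\end{thm}

The second result shows that the restriction to two types cannot be removed.

\begin{thm}\label{many}
Let $N\ge3$, $k\ge1$ and $\sigma>0$. There exist $b>\sigma^2/2$, a smooth, bounded, nondecreasing $r$ with $r(0)=0$, a number $\rho_0>0$ and a nonempty open set $\mathcal C\subset(0,\infty)^3$ with the following property. If
\[
0<\rho\le\rho_0,\qquad (c_1,c_2,c_3)\in\mathcal C,\qquad c_3=\dots=c_N,
\]
then the game has at least $k$ equilibria.
\end{thm}

The function $r$ that we construct equals $bx$ near zero and is constant near infinity. It therefore satisfies Assumption 1 of \cite{KL}.

\begin{thm}\label{pareto}
Assume \eqref{ass}, and let $V$ and $\tilde V$ be the payoff vectors of two distinct equilibria. Then $\tilde V(0+)-V(0+)$ has both a positive and a negative entry.
\end{thm}

The proofs use the Nash system. For $p\in(0,\infty)^N$ let
\[
F_i(p)=-\ln p_i-\sum_{j=1}^N\frac{p_i}{p_j}.
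\]
In terms of $p_i=-V_i'$, the system reads
\begin{equation}\label{nash}
a\,p_i'=F_i(p)-fp_i-\rho V_i-c_ix^2\qquad\text{in }(0,\infty),\quad i=1,\dots,N .
\end{equation}
We call a solution $V\in C^2((0,\infty);\RR^N)$ \emph{admissible} if $p_i>0$ and, for some $C,K,\kappa>0$,
\begin{equation}\label{bounds}
-C(1+x^2)\le V_i(x)\le K-\kappa x^2 .
\end{equation}

For each $\la\in\RR^N$ the equation $F(p)=\la$ has a unique solution $p^0(\la)$. Indeed, for $U>0$ define $p_i$ by $\ln p_i+Up_i=-\la_i$. Then $Up_i$ increases from $0$ to $\infty$ with $U$, so exactly one $U$ satisfies $\sum_j1/(Up_j)=1$. The matrix $DF(p)$ has positive off-diagonal entries and $DF(p)p=-\one$, where $\one=(1,\dots,1)$. Its eigenvalues therefore have negative real parts, and $p^0$ is smooth.

The following proposition is proved in Section 3. Theorems \ref{unique} and \ref{pareto} are proved in Section 4, and Theorem \ref{many} in Section 5.

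\begin{propos}\label{prop}
Assume \eqref{ass}.

(i) A profile is an equilibrium if and only if $u_i=1/p_i$ for an admissible solution $V$ of \eqref{nash}. In that case $V_i=J_i(\cdot\,;u)$ and the $u_i$ are bounded.

(ii) For an admissible solution, $V$ and $p$ extend continuously to $x=0$, and $\rho V(0)=F(p(0))$.

(iii) For an admissible solution, $p_i(x)/x\to2c_iA$ as $x\to\infty$.
\end{propos}

\section{The proof of Proposition \ref{prop}}

\noindent{\bf Properties of the payoffs.}
Consider a profile with no explosion. For a bounded stopping time $\tau$, \eqref{voc} gives $x(t)\ge x(\tau)Z_t/Z_\tau$ for $t\ge\tau$. Hence
\begin{equation}\label{tail}
\EE\int_\tau^\infty e^{-\rho t}x^2(t)\,dt\ge A\,\EE\big[e^{-\rho\tau}x^2(\tau)\big].
\end{equation}
We combine the case $\tau=0$ with \eqref{load} and $\ln u_i\le U$. This shows that every payoff satisfies the upper bound in \eqref{bounds}, with $\kappa=c_iA/2$. Set
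\[
\mathcal L_i^uV=\ln u_i-c_ix^2+(f+U)V'+aV'' .
\]

\begin{lemma}\label{verif}
Let $u$ be a profile and let $V\in W^{2,\infty}_{\rm loc}(0,\infty)$.

(i) Suppose that $V\le K-\kappa x^2$ and $\rho V+\gamma\le\mathcal L_i^uV$ a.e., where $\gamma\ge0$ is bounded and Borel. Then $J_i(x;u)\ge V(x)+\EE\int_0^\infty e^{-\rho t}\gamma(x(t))\,dt$.

(ii) Suppose that $V\ge-C(1+x^2)$ and $\rho V\ge\mathcal L_i^uV$ a.e. Then $J_i(x;u)\le V(x)$.
\end{lemma}

\noindent{\em Proof:} Let $\tau_n$ be the minimum of $n$ and the exit time from $(1/n,n)$. In case (i), It\^o's formula gives
\begin{equation}\label{ito}
V(x)+\EE\int_0^{\tau_n}e^{-\rho t}\gamma\,dt\le\EE\int_0^{\tau_n}e^{-\rho t}(\ln u_i-c_ix^2)\,dt+\EE\big[e^{-\rho\tau_n}V(x(\tau_n))\big].
\end{equation}
Applied to $e^{-\rho t}x(t)$, it also gives
\[
\EE\int_0^{\tau_n}e^{-\rho t}U\,dt\le\EE\big[e^{-\rho\tau_n}x(\tau_n)\big]+(\rho+b)\,\EE\int_0^{\tau_n}e^{-\rho t}x\,dt .
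\]
Since $\ln u_i\le U$ and $V\le K-\kappa x^2$, it follows that $\EE\int_0^{\tau_n}e^{-\rho t}x^2dt$ and $\EE[e^{-\rho\tau_n}x^2(\tau_n)]$ are bounded in $n$. So there is no explosion, $\tau_n\to\infty$, and \eqref{load} applies. The last term of \eqref{ito} is at most $K\,\EE e^{-\rho\tau_n}$, which tends to zero. Letting $n\to\infty$ proves (i).

In case (ii) we may assume $J_i>-\infty$. Inequality \eqref{ito} holds in reverse with $\gamma=0$. By \eqref{tail}, its last term has a nonnegative lower limit. \hfill$\Box$

\medskip
\noindent{\bf An a priori bound on the loads.}
For the existence proof we also need a truncated system. For $\delta\in(0,1)$ it is
\begin{equation}\label{trunc}
a\,p_i'=\ln\hat u_i-\Big(f+\sum_j\hat u_j\Big)p_i-\rho V_i-c_ix^2,\qquad \hat u_j=\frac1{\max(p_j,\delta)} .
\end{equation}
Here $p_i=-V_i'$ may have either sign. Where all $p_j\ge\delta$, it coincides with \eqref{nash}.

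\begin{lemma}\label{barrier}
Given $K,\kappa>0$, there is $\delta\in(0,1)$ with the following property. Suppose that $V_i\le K-\kappa x^2$ for all $i$ and that either

(a) $V$ solves \eqref{nash} with all $p_i>0$, or

(b) $V$ solves \eqref{trunc} and is bounded from below near zero.

\noindent Then $p_i>\delta$ for all $i$.
\end{lemma}

\noindent{\em Proof:} Let $g_i=\rho V_i+c_ix^2$. We first find $K_0$, independent of $\delta$, such that
\begin{equation}\label{trap}
p_i(x)\le1\quad\Longrightarrow\quad g_i(x)\le K_0 .
\end{equation}
Since $g_i\le\rho K+c_ix^2$, it suffices to rule out $p_i(x_1)\le1$ and $g_i(x_1)\ge0$ when $x_1$ exceeds a constant depending on $b,\rho,\sigma,c_i$.

Suppose both hold. As long as $p_i\le2$ to the right of $x_1$, we have $g_i'=2c_ix-\rho p_i\ge c_ix$. Thus $g_i\ge c_ix(x-x_1)/2$. Where $1\le p_i\le2$, either system gives
\[
a\,p_i'\le2bx-g_i\le x\big(2b-c_i(x-x_1)/2\big).
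\]
So $\max(p_i,1)$ can increase only on an interval of length $4b/c_i$, and at a rate at most $4b/(\sigma^2x_1)$. For large $x_1$ this keeps $p_i<2$ on $[x_1,\infty)$, which contradicts $V_i\le K-\kappa x^2$. This proves \eqref{trap}.

Choose $\delta$ with $\ln(1/\delta)\ge K_0+\sup r+N+1$.

In case (a), let $m=\min_ip_i$. For a minimizing index, $\sum_jp_i/p_j\le N$. Hence $am'\ge1$ a.e.\ on $\{m\le\delta\}$. If $m(x_1)\le\delta$, this inequality persists on $(0,x_1]$. Since $\int_0^{x_1}dx/a=\infty$, $m$ becomes negative, a contradiction.

In case (b), $ap_i'\ge1$ wherever $0\le p_i\le\delta$. So $p_i(x_1)\le\delta$ implies $p_i\le\delta$ on $(0,x_1]$. Near zero we have $f+\sum_j\hat u_j\ge f+1/\delta>0$, so $ap_i'\ge1$ holds there also when $p_i<0$. Then $p_i\le C-2/(\sigma^2x)$ near zero and $V_i(0+)=-\infty$, a contradiction. \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop}:}
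{\em Proof of part (i):} Let $u$ be an equilibrium and $V_i=J_i(\cdot\,;u)$. Apply the strong Markov property at the exit time from a compact subinterval of $(0,\infty)$. It identifies $V_i$ with the solution of a linear Dirichlet problem with bounded coefficients. Hence $V_i\in W^{2,\infty}_{\rm loc}$ and $\rho V_i=\mathcal L_i^uV_i$ a.e.

Suppose that $u_i(x)$ fails to maximize $v\mapsto\ln v+vV_i'(x)$ on a set of positive measure. Then some constant $v>0$ improves this expression by at least $\eps>0$ on a compact set $S$ of positive measure. Replace $u_i$ by $v$ on $S$. The diffusion spends a positive expected time in $S$, so Lemma \ref{verif}(i) with $\gamma=\eps1_S$ shows that the change is profitable. This is impossible. Thus $p_i=1/u_i$ a.e.

It follows that $p_i>0$ everywhere and that $V$ is a $C^2$ solution of \eqref{nash}. By Lemma \ref{barrier}, all loads are bounded. If community $i$ switches to the constant load $1$, then $x(t)\le xZ_t+CM_t(1)$. Since $\EE\int_0^\infty e^{-\rho t}M_t^2(1)\,dt<\infty$ by \cite[Lemma A.1]{KLS}, this switch yields at least $-C(1+x^2)$. So $V$ is admissible.

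Conversely, let $V$ be admissible and $u_i=1/p_i$. Then $\rho V_i=\mathcal L_i^uV_i$, and a change of $u_i$ can only decrease the right-hand side. By Lemma \ref{verif}, $V_i=J_i(\cdot\,;u)$ and no deviation is profitable.

\smallskip
{\em Proof of part (ii):} Each $V_i$ is monotone and bounded near zero, so $V(0)$ exists and $p_i$ is integrable there.

We show that $p_i$ is bounded near zero. On $(0,1]$ we have $ap_i'\le C-\ln p_i+bxp_i$. Let $C_1=e^{C+2}$, and suppose that $p_i(x_0)>C_1$ for some $x_0<\min(1,1/(bC_1))$. On $(0,x_0]$ we have $p_i'<0$ whenever $p_i=C_1$, so $p_i>C_1$ on this interval. With $\beta=2b/\sigma^2$, it follows that $(x^{-\beta}p_i)'\le-2x^{-\beta}/a$. Integration shows that $xp_i$ is bounded away from zero as $x\to0$. This contradicts integrability.

Now let $p^0=p^0(\rho V(0))$ and $s=\max_ip_i/p_i^0$. For a maximizing index, $p_i/p_j\ge p_i^0/p_j^0$ for all $j$. Hence $F_i(p)\le F_i(p^0)-\ln s$, and
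\[
a\,s'\le\big(-\ln s+o(1)\big)/p_i^0\qquad\text{a.e., as }x\to0 .
\]
If $s>1+\eps$ at points arbitrarily close to zero, this forces $s\to\infty$, because $\int_0dx/a=\infty$. So $\limsup_{x\to0}s\le1$. The same argument applies to $\min_ip_i/p_i^0$, and therefore $p\to p^0$.

\smallskip
{\em Proof of part (iii):} As in \cite{KLS}, we rescale. The functions $R^{-2}V_i(Ry)$ are locally bounded on $(0,\infty)$ as $R\to\infty$. The loads and $r$ are bounded, and $|\ln p_i|\le C+p_i$. So the equation and interpolation bound these functions in $C^2_{\rm loc}$. Every limit $v$ satisfies
\[
\rho v=-c_iy^2-byv'+\tfrac12\sigma^2y^2v'',\qquad |v|\le Cy^2\quad\text{on }(0,\infty).
\]
The homogeneous equation has two power solutions. One exponent is negative, and the other exceeds $2$ because $\sigma^2<\rho+2b$. Hence $v=-c_iAy^2$. Convergence of the derivatives at $y=1$ proves the claim. \hfill$\Box$

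\section{Sign changes and the Nash system}

\noindent{\it Proof of Theorem \ref{unique}, existence:}
Choose $\kappa$ small and then $K$ large, so that $\psi_+=K-\kappa(1+x)^2$ satisfies
\[
\rho\psi_+\ge-\ln(2\kappa)-c_ix^2+2\kappa bx(1+x)\qquad\text{for all $i$ and $x\ge0$}.
\]
Take $\delta$ from Lemma \ref{barrier}, and consider \eqref{trunc} on $[1/n,n]$ with boundary values $V_i=\psi_+$.

Given a continuous $p$, freeze the $\hat u_j$ and solve the resulting linear problems. Their drifts are bounded independently of $p$, so the solutions have $C^2$ norm at most $C_n(1+\ln(1+\|p\|_\infty))$. Schauder's theorem gives a solution of \eqref{trunc} on $[1/n,n]$.

At a positive interior maximum of $V_i-\psi_+$ we would have $p_i=2\kappa(1+x)$, $V_i''<0$ and $\ln\hat u_i\le-\ln(2\kappa)$. This contradicts the choice of $\psi_+$, so $V_i\le\psi_+$.

Next let $\psi_-=-C_1-C_2x^2\le\psi_+$, with $C_2>A\max_ic_i$. Note that $\ln\hat u_i-\hat u_ip_i\ge-p_i$, since $\hat u_i$ maximizes $\ln v-vp_i$ over $0<v\le1/\delta$. At a negative interior minimum of $V_i-\psi_-$ we would therefore have
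\[
-\rho C_1>(C_2/A-c_i)x^2-CC_2x ,
\]
which is false for large $C_1$. So $V_i\ge\psi_-$.

The equation and interpolation now give local $C^2$ bounds independent of $n$. A subsequence converges to a solution of \eqref{trunc} on $(0,\infty)$ that lies between $\psi_-$ and $\psi_+$. By Lemma \ref{barrier} the truncation is inactive, and Proposition \ref{prop}(i) gives an equilibrium. \hfill$\Box$

\medskip
The next lemma turns the quadratic growth bound into a sign condition.

\begin{lemma}\label{growth}
Let $w$ be a $C^2$ function near $+\infty$ with values in $\RR^n$, such that $w=O(x^2)$ and $(w,w')$ never vanishes. If
\[
w\cdot(aw''-\rho w-bxw')\ge-C|w||w'|,
\]
then $w\cdot w'<0$ for all large $x$.
\end{lemma}

\noindent{\em Proof:} The concave polynomial $q(z)=z-z^2+2(\rho+bz)/\sigma^2$ is positive at $0$ and at $2$. Choose $\eps>0$ and $z_0>2$ with $q(z)>\eps(1+z^2)$ on $[0,z_0]$ and $\eps<1$. For large $x$, the function $\zeta=x\,w\cdot w'$ satisfies
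\[
x\zeta'\ge(1+2b/\sigma^2)\zeta+(2\rho/\sigma^2-\eps)|w|^2+(1-\eps)x^2|w'|^2 .
\]
If $\zeta\ge0$ at one such point, then $\zeta>0$ from there on. In that case $z=\zeta/|w|^2=x(\ln|w|)'$ satisfies $xz'\ge q(z)-\eps(1+z^2)$. So eventually $z>z_0$, which contradicts $w=O(x^2)$. \hfill$\Box$

\medskip
Let $V$ and $\tilde V$ be admissible solutions and set $w=\tilde V-V$, so that $w'=p-\tilde p$. A direct computation gives $F(p)-F(\tilde p)=Bw'$, where
\[
(Bv)_i=-\theta_iv_i-\sum_j\frac{p_i}{\tilde p_j}\Big(\frac{v_i}{p_i}-\frac{v_j}{p_j}\Big),\qquad
\theta_i=\int_0^1\frac{ds}{sp_i+(1-s)\tilde p_i} .
\]
Consequently
\begin{equation}\label{diff}
aw''=\rho w+(B-f)w',\qquad \rho w(0)=-B(0)w'(0).
\end{equation}
By Proposition \ref{prop}, $B$ is continuous and bounded on $[0,\infty)$. Its off-diagonal entries are positive and $(Bp)_i=-\theta_ip_i<0$. So $-B(0)$ is an irreducible nonsingular M-matrix, and its inverse has positive entries. Lemma \ref{growth} applies to $w$ unless $w\equiv0$.

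\medskip
\noindent{\it Proof of Theorem \ref{pareto}:}
By symmetry, it suffices to show that $w(0)\ge0$ implies $w\equiv0$.

Suppose first that $w(0)\ge0$ and $w(0)\ne0$. Then all entries of $w'(0)$ are positive, so $w>0$ and $w'>0$ for small $x>0$. At a first zero of some $w_i'$, \eqref{diff} would give $aw_i''\ge\rho w_i>0$, which is impossible. So $w\cdot w'>0$ on $(0,\infty)$, contrary to Lemma \ref{growth}.

Suppose next that $w(0)=0$, and let $v=\max_i|w_i'|/p_i(0)$. Near zero, the entries of $(B-f)p(0)$ are negative and bounded away from zero. Hence $av'\le-\eta v+C|w|$ a.e.\ near zero, for some $\eta>0$. Since $v$ is bounded there and $\int_0dx/a=\infty$, we obtain
\[
\sup_{(0,x]}v\le C\sup_{(0,x]}|w|\le Cx\sup_{(0,x]}v .
\]
So $w$ vanishes near zero. By uniqueness for the linear equation \eqref{diff}, it vanishes everywhere. \hfill$\Box$

\medskip
For a vector $y$, let $s^-(y)$ be its number of sign changes after the zero entries are deleted. Let $s^+(y)$ be the largest number of sign changes obtainable by giving signs to the zero entries. We use the following theorem of Schwarz \cite{Sch}; see also \cite[Section 3]{MS}. \emph{If $y\not\equiv0$ solves $y'=T(x)y$ on an interval, where $T$ is continuous and tridiagonal with positive sub- and superdiagonal entries, then}
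\begin{equation}\label{schwarz}
s^+(y(x))\le s^-(y(x_0))\qquad\text{for }x>x_0 .
\end{equation}

\noindent{\it Proof of Theorem \ref{unique}, uniqueness:}
We first show that communities of the same type have the same payoff in any equilibrium. If $c_i=c_j$, then $z=V_i-V_j$ satisfies
\[
az''=\rho z-(f+U+\theta)z',\qquad \rho z(0)=(U+\theta)(0)\,z'(0),
\]
with $\theta$ positive and bounded. If $z\not\equiv0$, then $zz'>0$ at some point. This follows from the boundary relation if $z(0)\ne0$, and from the mean value theorem otherwise. The equation keeps $zz'>0$ from that point on, contrary to Lemma \ref{growth}.

Now suppose that there are two distinct equilibria. For one type this already contradicts Theorem \ref{pareto}. For two types, let $w_1$ and $w_2$ be the payoff differences of the two types. Then \eqref{diff} becomes
\[
aw_1''=\rho w_1-d_1w_1'+k_1w_2',\qquad aw_2''=\rho w_2-d_2w_2'+k_2w_1' .
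\]
Here $k_i>0$, the functions $k_i$ and $d_i+bx$ are bounded, and $d_i(0)>0$. The vector $y=(w_1,w_1',w_2',w_2)$ solves $y'=Ty$ with
\[
T=\begin{pmatrix}0&1&0&0\\ \rho/a&-d_1/a&k_1/a&0\\ 0&k_2/a&-d_2/a&\rho/a\\ 0&0&1&0\end{pmatrix},
\]
so \eqref{schwarz} applies.

By Theorem \ref{pareto} we may assume $w_1(0)>0>w_2(0)$. Since $\rho w_1=d_1w_1'-k_1w_2'$ at zero, we have $w_1'(0)>0$ or $w_2'(0)<0$. In either case $s^-(y(x_0))=1$ for all small $x_0$. Therefore
\[
s^+(y(x))\le1\qquad\text{for all }x>0 .
\]

By Lemma \ref{growth}, for each large $x$ we have $w_1w_1'<0$ or $w_2w_2'<0$. Both cannot hold at once, since that would give two sign changes. These are open conditions, so the same one holds for all large $x$. Say it is $w_2w_2'<0$; the other case is symmetric.

The only sign change is then between the last two entries of $y$. So $w_1$, $w_1'$ and $w_2'$ are nonzero and have the same sign. In particular $k_1w_1w_2'>0$, and Lemma \ref{growth} applies to $w_1$ alone. It gives $w_1w_1'<0$, a contradiction. \hfill$\Box$

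\section{Three types and multiple equilibria}

A linear change of time multiplies the loads, $b$, $r$, $\rho$ and $\sigma^2$ by a common factor, and changes the payoffs by an increasing affine map. We may therefore take $\sigma^2=2$.

We divide the communities into three groups of sizes $(n_1,n_2,n_3)=(1,1,N-2)$ and look for solutions that agree within each group. Vectors now have three components, and
\[
U(p)=\sum_{j=1}^3\frac{n_j}{p_j},\qquad F_i(p)=-\ln p_i-U(p)p_i .
\]
With $\la=\rho V(0)$, the Nash system is
\begin{equation}\label{nash3}
x^2p'=F(p)-\la-fp+\Big(\rho\int_0^xp\,dy-cx^2\Big).
\end{equation}

\noindent{\bf A reduced problem.}
We first omit the last bracket and use the variable $t=-1/x$. Allowing a shift of $t$, we consider
\begin{equation}\label{core}
\dot p=F(p)-\la-\varphi(t)p,\qquad t\le T .
\end{equation}
Here $\varphi$ is bounded and vanishes for all sufficiently negative $t$, where we take $p=p^0(\la)$. Solutions exist up to $T$ and stay positive, because the smallest component increases when it is close to zero and growth is at most linear. So
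\[
E_\varphi(\la)=p(T)
\]
defines a smooth map $\RR^3\to(0,\infty)^3$. We shall find $\varphi$ for which $E_\varphi$ takes some regular value $k$ times.

If $\la$ varies in the direction $-\nu$, the variation $q$ of $p$ solves
\begin{equation}\label{lin}
\dot q=\nu+(DF(p)-\varphi)q .
\end{equation}

\begin{lemma}\label{degenerate}
There exist a smooth $\varphi$, a point $\bar\la$ with solution $\bar p$, and times $t_1<t_2<T$ with the following properties.

(i) The kernel of $DE_\varphi(\bar\la)$ is spanned by a vector $\nu^0\ne0$ whose variation $q^0$ satisfies $q_1^0(t_1)>0$ and $q_1^0(t_2)>0$.

(ii) Let $z_m$, $m=1,2$, be the value at $T$ of the solution of \eqref{lin} with $\nu=0$ that equals $\bar p(t_m)-\bar p_1(t_m)\one$ at $t_m$. If $\ell\ne0$ is a row vector annihilating the range of $DE_\varphi(\bar\la)$, then $(\ell z_1)(\ell z_2)<0$.
\end{lemma}

\noindent{\em Proof: Step 1. The initial stage.}
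Fix $p^*$ with $0<p_1^*<p_2^*<p_3^*$. Let $\bar\la=F(p^*)$, $u_j=1/p_j^*$ and $U^*=U(p^*)$. Then $\bar\la_1>\bar\la_2>\bar\la_3$. We take $\varphi=0$ for $t\le0$. There $q=Y\nu$, with $Y=-DF(p^*)^{-1}$.

Let $D={\rm diag}(U^*+u_j)$ and $m_j=n_ju_j^2/(U^*+u_j)$. Since $-DF(p^*)=D-p^*(Dm)^\top$ and $m\cdot p^*<1$, we have
\[
Y=D^{-1}+\frac{D^{-1}p^*m^\top}{1-m\cdot p^*}.
\]
So the vectors with $\nu_1=(Y\nu)_1=0$ are the multiples of $\nu^*=(0,m_3,-m_2)$, and
\begin{equation}\label{Ynu}
Y\nu^*=D^{-1}\nu^*\quad\text{has signs }(0,+,-).
\end{equation}

{\em Step 2. A change of control.}
Set
\[
h=\int_0^t(\varphi+U(\bar p))\,ds,\qquad \mu=\int_0^te^h\,ds,\qquad P=e^h\bar p,\qquad Q=e^hq,\qquad\Delta=P-P_1\one .
\]
With primes denoting $\mu$-derivatives, \eqref{core} becomes $P_i'=h-\bar\la_i-\ln P_i$. Thus
\begin{equation}\label{mu}
\Delta_j'=\bar\la_1-\bar\la_j-\ln\Big(1+\frac{\Delta_j}{P_1}\Big),\qquad Q'=\nu+MQ,\qquad M_{ij}=\frac{n_jP_i}{P_j^2}-\frac{\delta_{ij}}{P_i}.
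\end{equation}
Note that $M_{11}=0$, and that $\Delta_2$ and $\Delta_3$ stay positive. The initial stage is $-1/U^*<\mu\le0$. On it, $P=(1+U^*\mu)p^*$ and $Q=(1+U^*\mu)Y\nu$.

Every smooth positive continuation of $P_1$ to a compact interval comes from a smooth $\varphi$. To see this, solve \eqref{mu} for $\Delta$, and put $h=P_1'+\ln P_1+\bar\la_1$, $dt=e^{-h}d\mu$ and $\varphi=\dot h-U(e^{-h}P)$. We may therefore use $P_1$ as the control. We add a middle stage $[0,\delta]$ and a last stage $[\delta,\mu_*]$, where $\mu_*=\delta+\theta$.

\smallskip
{\em Step 3. The last stage.}
The first entry of $M\nu^*$ at $P=s\one+\Delta(0)$ is
\[
\Gamma(s)=s\left(\frac{n_2m_3}{(s+\Delta_2(0))^2}-\frac{n_3m_2}{(s+\Delta_3(0))^2}\right).
\]
Since $u_2>u_3$, we have
\[
\Gamma(p_1^*)=p_1^*n_2n_3u_2^2u_3^2\Big(\frac1{U^*+u_3}-\frac1{U^*+u_2}\Big)>0 .
\]
For large $s$ we have $\Gamma(s)<0$, because $u\mapsto u^2/(U^*+u)$ is increasing. The ratio $(s+\Delta_3(0))/(s+\Delta_2(0))$ has a negative derivative, so $\Gamma$ has a simple zero $s_0>0$.

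Choose $G\in C_c^\infty(0,1)$ taking both signs, and a smooth $H$ equal to $0$ near $0$ and to $1$ near $1$. If $G$ is small in $C^1$ and $\alpha_0$ is small, then for $|\alpha|\le\alpha_0$ the equation
\[
(1-\tau)\Gamma(s_\alpha(\tau))=G'(\tau)+\alpha H'(\tau)
\]
defines a smooth function $s_\alpha$ close to $s_0$, and equal to $s_0$ near both ends of $[0,1]$. After decreasing $\alpha_0$, there are $\tau_\pm\in(0,1)$ such that $\pm(G+\alpha H)(\tau_\pm)>0$ for all $|\alpha|\le\alpha_0$.

On the last stage we set $P_1(\delta+\theta\tau)=s_\alpha(\tau)$. On the middle stage we use the profile of Lemma \ref{pin}.

\smallskip
{\em Step 4. The kernel.}
By Lemma \ref{pin}(i), as $\delta\to0$, the three-dimensional space of pairs $(\nu,Q(\delta))$ with $Q(0)=Y\nu$ converges to
\[
\mathcal E=\{(\nu,Q):\ \nu\in\RR\nu^*,\ Q_1=0\}.
\]
The coefficients of the last stage converge to those obtained by starting it from $\Delta(0)$.

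Consider this limiting problem. For small $\theta$, the map $(\nu,Q(\delta))\mapsto(\nu_2,Q_2(\mu_*),Q_3(\mu_*))$ is invertible on $\mathcal E$. The solution for which it equals $(m_3,0,0)$ has $\nu=\nu^*$. Uniformly in $\alpha$ and $\tau$, it satisfies
\begin{equation}\label{last}
Q_j=\theta(\tau-1)\nu_j^*+O(\theta^2)\quad(j=2,3),\qquad Q_1=-\theta^2(G+\alpha H)(\tau)+O(\theta^3).
\end{equation}
The second formula follows by inserting the first in $Q_1'=M_{12}Q_2+M_{13}Q_3$.

Fix $\theta$ small. For small $\delta$ the same map is invertible in the actual problem. The corresponding solution is continuous in $\alpha$ and converges uniformly to the one above. By \eqref{last}, its value $Q_1(\mu_*)$ has opposite signs at $\alpha=\pm\alpha_0$. We choose $\alpha=\alpha(\delta)$ for which this value vanishes.

We obtain a vector $\nu^0$ with $Q(\mu_*)=0$. By the invertibility just noted, it spans the kernel of $DE_\varphi(\bar\la)$. Its component $Q_1$ has opposite signs at $\tau_+$ and $\tau_-$.

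Moreover, $Q_1(0)\ne0$ for small $\delta$. Otherwise, by Lemma \ref{pin}(ii), the quantity $Q_2/\Delta_2(0)-Q_3/\Delta_3(0)$ would have the same limit at the two ends of the middle stage. At the left end this limit is a positive number independent of $\theta$, by \eqref{Ynu}. At the right end it is $O(\theta)$, by \eqref{last}.

Let $t_1$ correspond to a fixed $\mu_1\in(-1/U^*,0)$. Let $t_2$ correspond to that one of $\tau_\pm$ where $Q_1$ has the sign of $Q_1(0)$. Changing the sign of $\nu^0$ if necessary, we obtain (i).

\smallskip
{\em Step 5. The cokernel.}
Extend $\ell$ from $\mu_*$ to a solution of $\ell'=-\ell M$. Then $(\ell Q)'=\ell\nu$, so
\begin{equation}\label{coker}
\ell(0)Y+\int_0^\delta\ell\,d\mu+\int_\delta^{\mu_*}\ell\,d\mu=0 .
\end{equation}
Up to a positive factor, $\ell z_m$ is the value of $\ell(\mu)\Delta(\mu)$ at the point corresponding to $t_m$.

The covector $\big(\int_0^\delta\ell\,d\mu,\ \ell(0),\ -\ell(\delta)\big)$ annihilates the space $\mathcal G_\delta$ of Lemma \ref{pin}. We normalize it to unit length. Along a sequence $\delta\to0$, we may assume that $\alpha(\delta)$ converges and that the covector tends to $(\beta_0e_1,\beta_1e_1,-\beta_2e_1)\ne0$, where $e_1=(1,0,0)$.

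On the last stage $\ell$ then converges to $\beta_2\hat\ell$, where $\hat\ell$ starts from $e_1$. For $j=2,3$ we have $\hat\ell_j'=-M_{1j}+O(\theta)<0$, so $\hat\ell_j<0$ for $\tau>0$. The second entry of \eqref{coker} gives
\[
\beta_1Y_{12}+\beta_2\int\hat\ell_2\,d\mu=0,\qquad Y_{12}>0 .
\]
If $\beta_2=0$, then $\beta_1=0$, and the first entry of \eqref{coker} gives $\beta_0=0$. This is excluded, so $\beta_1\beta_2>0$.

At $t_2$, the limit of $\ell\Delta$ has the sign of $-\beta_2$. At $\mu_1$, all entries of the limit of $\ell$ have the sign of $\beta_1$, because $M$ has positive off-diagonal entries. So (ii) holds for small $\delta$ in the sequence. \hfill$\Box$

\medskip
We now split the degenerate solution. Enlarging the set of available flows by passing to limits is a standard device of geometric control theory; see \cite{Ju}.

\begin{lemma}\label{split}
For every $k$ there exist $\varphi\in C_c^\infty((-\infty,T))$, for some $T$, and a regular value of $E_\varphi$ with at least $k$ preimages.
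\end{lemma}

\noindent{\em Proof:} Consider continuous maps $(\la,p)\mapsto\hat p$ defined on open sets. Call such a map \emph{attainable} if, on each compact set, it is a uniform limit of solution maps of \eqref{core} over finite intervals with bounded $\varphi$. Compositions at fixed $\la$ and locally uniform limits of attainable maps are attainable.

The scalings $p\mapsto sp$ are attainable, by using a large constant $\varphi$ for a short time. Conjugating the flow with $\varphi=0$ by a scaling gives the flow of $s^{-1}(F(p)-\la-(\ln s)\one)$. Run this flow for the time $s|v|/|\ln s|$, and let $s\to0$ if $v>0$ and $s\to\infty$ if $v<0$. We see that the translation $p\mapsto p+v\one$ is attainable wherever its values are positive.

Take the data of Lemma \ref{degenerate}, and let $\gamma,d>0$. An \emph{impulse} at $t_m$ consists of three operations: subtract $(\bar p_1(t_m)-\eps\gamma)\one$, follow \eqref{core} with $\varphi=0$ for the time $\eps^{5/2}d$, and add back what was subtracted. It is attainable.

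Suppose that $\la$ is bounded, $p=\bar p(t_m)+O(\eps)$ and $p_1=\bar p_1(t_m)+\eps y+o(\eps)$, with $y\ge0$. During the second operation, the first component is $\eps(\gamma+y+o(1))$ and its velocity is $O(|\ln\eps|)$. The other components have velocity $-p_j/p_1+O(1)$. So the impulse changes $p$ by
\begin{equation}\label{impulse}
-\eps^{3/2}\frac d{\gamma+y}\big(\bar p(t_m)-\bar p_1(t_m)\one\big)+o(\eps^{3/2}).
\end{equation}

Choose a polynomial of degree $k$ with $k$ simple zeros in $(0,1)$, and divide it by $(\xi+1)\cdots(\xi+k+1)$. The quotient has the form
\[
\mathcal R(\xi)=\sum_{j=1}^{k+1}\frac{a_j}{\xi+j},\qquad a_j\ne0 .
\]
By Lemma \ref{degenerate}(ii), for each $j$ there is $m(j)\in\{1,2\}$ such that $\ell z_{m(j)}$ has the sign of $a_j$. Let $y_m=q_1^0(t_m)>0$. At $t_{m(j)}$ we insert an impulse with
\[
\gamma=j\,y_{m(j)},\qquad d=a_j\,y_{m(j)}/(\ell z_{m(j)}).
\]

Consider $\la=\bar\la-\eps\xi\nu^0-\eps^{3/2}\nu$, where $\xi\in[0,1]$ and $\nu$ lies in a bounded subset of the plane orthogonal to $\nu^0$. Between the impulses, the deviation from $\bar p$ follows \eqref{lin} up to an error $O(\eps^2)$. So \eqref{impulse} applies at $t_m$ with $y=\xi y_m$. The terminal value is
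\[
E_\varphi(\bar\la)-\eps^{3/2}\left(DE_\varphi(\bar\la)\nu+\sum_{j=1}^{k+1}\frac{a_j}{\xi+j}\,\frac{z_{m(j)}}{\ell z_{m(j)}}+o(1)\right),
\]
uniformly in $(\xi,\nu)$.

Without the $o(1)$, the bracket is a smooth map of $(\xi,\nu)$. Applying $\ell$ to it gives $\mathcal R(\xi)$. Also, $\nu\mapsto DE_\varphi(\bar\la)\nu$ is an isomorphism onto the kernel of $\ell$. So this map has $k$ nondegenerate zeros with $\xi\in(0,1)$.

For a small fixed $\eps$, the terminal map therefore has nonzero Brouwer degree, over the value $E_\varphi(\bar\la)$, on $k$ disjoint open sets. By attainability the same is true of some $E_{\tilde\varphi}$. By approximation in $L^1$, we may take $\tilde\varphi$ smooth with compact support before the terminal time. Sard's theorem gives a nearby regular value, which has a preimage in each of the $k$ sets. \hfill$\Box$

\medskip
\noindent{\bf From the reduced problem to the lake.}
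We place the reduced problem in a bounded range of $x$ and let the damage act only at a distance $L\gg1$. The weights then prescribe the terminal value $E_\varphi(\la)$.

\medskip
\noindent{\it Proof of Theorem \ref{many}:}
Take $\varphi$ from Lemma \ref{split}, shift time so that $T=0$, and write $E=E_\varphi$. There are disjoint closed balls $B_1,\dots,B_k$ on which $E$ is a diffeomorphism, and an open ball $\mathcal P$ whose closure lies in the interior of each $E(B_m)$.

Fix $b>1+\sup_{x>0}|\frac d{dx}\varphi(-1/x)|$. Fix also a smooth convex $\chi$ with $\chi=0$ on $[0,1]$ and $\chi(\xi)=\xi-2$ for $\xi\ge3$. For large $L$ let
\[
f(x)=\varphi(-1/x)-bL\chi(x/L).
\]
Then $r=f+bx$ is smooth and nondecreasing. It equals $bx$ near zero and $2bL$ for $x\ge3L$. Since $b>1$, the function
\[
\Theta(\xi)=\int_\xi^\infty\exp\Big(-b\int_\xi^\eta\frac{\chi(\zeta)}{\zeta^2}\,d\zeta\Big)d\eta
\]
is continuous on $[0,\infty)$ and comparable to $1+\xi$. We take
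\[
0<\rho\le1/L,\qquad c=\frac{\hat P}{L\,\Theta(0)}\quad\text{with }\hat P\in\mathcal P,\qquad R=L^{1/4}.
\]
All estimates below are uniform in $\rho$ and $\hat P$. We show that, for large $L$ and each $m$, \eqref{nash3} has an admissible solution with $\la\in B_m$.

Choose $C_0$ such that the solutions of \eqref{core} with $\la\in B_m$ take values in $[2/C_0,C_0/2]^3$. Let $\mathcal K$ be the set of pairs $(\la,p)$ with $\la\in B_m$, where $p$ consists of a continuous function on $(0,R]$ and a continuous function on $[R,\infty)$ satisfying
\[
\frac1{C_0}\le p_i\le C_0\quad\text{on }(0,R],\qquad\frac12\le\frac{p_i(x)}{Lc_i\Theta(x/L)}\le2\quad\text{on }[R,\infty).
\]
This set is convex, and closed under locally uniform convergence. We define a map $(\la,p)\mapsto(\hat\la,\hat p)$ on $\mathcal K$.

On $(0,R]$, the function $e(x)=\rho\int_0^xp\,dy-cx^2$ is $O(L^{-1/2})$. With $t=-1/x$, let $\hat p$ solve
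\[
\frac{d\hat p}{dt}=F(\hat p)-\la-\varphi\hat p+e,\qquad t\le-1/R .
\]
The rest point $p^0(\la)$ is exponentially stable, uniformly for $\la\in B_m$. By the contraction principle, exactly one solution stays in a small fixed neighbourhood of it on the half-line preceding the support of $\varphi$. This solution depends continuously on $(\la,e)$, with the sup norm for $e$. It differs from the solution of \eqref{core} by $o(1)$ as $L\to\infty$. In particular it satisfies the required bounds, and
\begin{equation}\label{left}
\hat p(R-)=E(\la)+o(1).
\end{equation}

On $[R,\infty)$, let $\Omega(x,y)=\exp\int_x^yf(z)z^{-2}dz$, so that $\Omega\le1$ and $\int_x^\infty\Omega(x,y)\,dy=L\Theta(x/L)$. Define
\[
\hat p_i(x)=\int_x^\infty\Omega(x,y)\left[c_i+\frac1{y^2}\Big(\la_i-\rho\int_0^yp_i\,dz-F_i(p(y))\Big)\right]dy .
\]
On $\mathcal K$ the inner parenthesis is $O((1+y/L)^2)$. So the second term in the square bracket is $O(y^{-2}+L^{-2})$, and
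\begin{equation}\label{right}
\hat p_i(x)=Lc_i\Theta(x/L)\big(1+O(1/R)\big),\qquad\hat p(R+)=\hat P+o(1).
\end{equation}

Finally, with $E^{-1}$ the inverse of $E|_{B_m}$, put
\[
\hat\la=E^{-1}\big(E(\la)+\hat p(R+)-\hat p(R-)\big).
\]
By \eqref{left} and \eqref{right}, the argument is $\hat P+o(1)$. Hence the map sends $\mathcal K$ into itself for large $L$. It is continuous by dominated convergence. Its image is relatively compact, since $\hat p'$ is locally bounded on each of the two intervals, uniformly over $\mathcal K$.

The Schauder--Tychonoff theorem gives a fixed point. There $p(R+)=p(R-)$, so $p$ solves \eqref{nash3} on $(0,\infty)$. Each $p_i$ is comparable to $1+x$, so $V=\la/\rho-\int_0^xp\,dy$ is admissible. Repeating its third component and applying Proposition \ref{prop}(i), we obtain an equilibrium with $\rho V(0)\in B_m$. The balls are disjoint, so these $k$ equilibria are distinct. \hfill$\Box$

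\appendix
\section{}

The following lemma supplies the middle stage in the proof of Lemma \ref{degenerate}. We keep the notation of that proof.

\begin{lemma}\label{pin}
Let $s_0>0$. For each small $\delta>0$ there is a smooth positive $P_1$ on $[0,\delta]$, equal to $(1+U^*\mu)p_1^*$ near $0$ and to $s_0$ near $\delta$, such that the following hold for \eqref{mu} as $\delta\to0$.

(i) $\Delta(\delta)\to\Delta(0)$. The six-dimensional space $\mathcal G_\delta\subset\RR^9$ of triples $(\nu,Q(0),Q(\delta))$, with $\nu$ and $Q(0)$ arbitrary, converges to the space of triples in which all three vectors have first entry zero.

(ii) For bounded triples in $\mathcal G_\delta$ with $Q_1(0)=0$, the increment of $Q_2/\Delta_2(0)-Q_3/\Delta_3(0)$ over $[0,\delta]$ tends to zero.
\end{lemma}

\noindent{\em Proof:} We first take the constant profile $P_1=\omega=\delta^{3/2}$, and write $\Lambda=\ln(1/\omega)$. For $j=2,3$, \eqref{mu} gives
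\[
P_j'=-\Lambda+O(1),\qquad P_j=\Delta_j(0)+O(\delta\Lambda).
\]
Consider bounded triples in $\mathcal G_\delta$, and set
\[
\tau=\mu/\delta,\qquad y=Q_1/\delta,\qquad\zeta_j=\delta\,Q_j/P_j\quad(j=2,3).
\]
Since $n_1=1$, the equations for $Q$ become
\begin{equation}\label{scaled}
\frac{dy}{d\tau}=\nu_1+O(\sqrt\delta\,|\zeta|),\qquad
\frac{d\zeta_j}{d\tau}=y+\delta\Lambda\frac{\zeta_j}{P_j}+O(\delta^2+\delta|\zeta|).
\end{equation}
At $\tau=0$ and $\tau=1$ we have $\zeta=O(\delta)$.

Let $S=|y(0)|+|\nu_1|$. Gronwall's inequality gives
\[
y=y(0)+\nu_1\tau+O(\sqrt\delta\,S+\delta),\qquad\zeta_j=y(0)\tau+\tfrac12\nu_1\tau^2+O(\sqrt\delta\,S+\delta).
\]
Evaluating $\zeta_j$ at $\tau=1$, we find
\begin{equation}\label{y0}
y(0)=-\tfrac12\nu_1+O(\sqrt\delta\,|\nu_1|+\delta),\qquad\zeta_j=\tfrac12\nu_1\tau(\tau-1)+O(\sqrt\delta\,|\nu_1|+\delta).
\end{equation}
In particular $y$ is bounded, so $Q_1(0)$ and $Q_1(\delta)$ tend to zero.

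Now subtract the two equations for $\zeta_j$ in \eqref{scaled}, which removes $y$. Integrating and dividing by $\delta$, we obtain
\begin{equation}\label{jump}
\Big[\frac{Q_2}{P_2}-\frac{Q_3}{P_3}\Big]_{\mu=0}^{\mu=\delta}
=-\frac{\Lambda\nu_1}{12}\Big(\frac1{\Delta_2(0)}-\frac1{\Delta_3(0)}+o(1)\Big)+O(\delta\Lambda).
\end{equation}
The left-hand side is bounded and $\Delta_2(0)\ne\Delta_3(0)$. Hence $\nu_1\to0$. Every limit of bounded triples thus lies in the space described in (i). That space also has dimension six, so (i) follows.

If $Q_1(0)=0$, then \eqref{y0} gives $\nu_1=O(\delta)$, and \eqref{jump} gives (ii).

It remains to smooth the profile. For fixed $\delta$, modify $P_1$ on two short intervals at the ends so that it has the prescribed form there, keeping it between fixed positive bounds. As these intervals shrink, $\Delta(\delta)$ and the linear map $(\nu,Q(0))\mapsto Q(\delta)$ converge to those of the constant profile. Choose the intervals so short that $\Delta(\delta)$, the space $\mathcal G_\delta$ and its subspace $\{Q_1(0)=0\}$ each move by at most $\delta$. Then (i) and (ii) remain true. \hfill$\Box$

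\end{document}
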